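# Two Logits Are Necessary and Sufficient for Innate Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $p$ parameters, trained by cross-entropy on $n$ examples, is over-confident: even when the model is correct, its optimal test temperature exceeds 1 by order $p/n$. Focal losses try to remove this error during training. The dual focal loss was proposed on the grounds that the ground-truth logit alone cannot balance over-confidence against under-confidence. We prove this claim for regular networks with $\sqrt n\ll p\ll n$, and we show that one more logit suffices. With three or more classes, no smooth loss of the ground-truth probability improves on cross-entropy in the worst case, however it is tuned to $n$ and $p$. In contrast, adding $p/n$ times the logarithm of the gap between two logits brings the optimal temperature to $1+o(p/n)$ on every regular problem. This loss needs no validation data, and it attains the optimal rate $n^{-1/2}$ for $p\ll n^{2/3}/\log n$. On equidistant Gaussian classes it also reduces the order of the full calibration error.

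## 1. Introduction

The confidence scores of a classifier are useful only if they match the frequency of correct predictions. Networks trained with cross-entropy usually fail this test, and the standard repair is to divide their logits by a temperature fitted on held-out data (Guo et al., 2017). Many training losses aim to make this repair unnecessary. Focal loss lowers confidence but can overshoot (Mukhoti et al., 2020; Charoenphakdee et al., 2021), and inverse focal loss errs in the other direction (Wang et al., 2021).

Tao, Dong and Xu (2023) blamed this trade-off on the fact that such losses read only the ground-truth probability. Their Dual Focal Loss (DFL) also reads a second one. The temperatures they fitted for DFL all came out equal to 1, and they called the resulting models *innately calibrated*. Their analysis, however, concerns the minimizer of the population risk. There cross-entropy is already perfectly calibrated, because nothing is overfitted. Two questions therefore remain. Can a single loss cancel overfitting on all data distributions at once? If so, does it need a second logit?

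We answer yes to both, for realizable, regular networks with $p\ll n$. The key is that one calibration statistic, the derivative of the log loss in the scale of the logits, has a train–test gap of $p/n$ whatever the distribution. A loss cancels this gap if it pushes on the scale with a constant force. The logarithm of a difference of two logits does exactly that. A function of the ground-truth probability cannot do it, even approximately.

Our contributions are as follows. **(1)** We give an explicit dual-logit loss whose optimal temperature is $1+\tilde O((p/n)^{3/2})+O(n^{-1/2})$, for linear or nonlinear regular networks and unknown sub-Gaussian inputs. **(2)** We prove that for $K\ge3$ classes every consistent smooth single-logit loss either keeps almost all of the over-confidence of cross-entropy on some problem, or is far more under-confident on some problem. **(3)** On equidistant Gaussian classes, we show that the dual-logit loss reduces the whole calibration error below order $p/n$.

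## 2. Related Work

The first line of work corrects a trained model. Besides temperature scaling, it includes the shrinkage factors of Copas (1983) and van Houwelingen and le Cessie (1990), which rescale a fitted regression using its number of parameters. Li and Sur (2025) calibrate binary linear classifiers for Gaussian inputs of known covariance, and Pourkamali-Anaraki and Ahmed (2026) fit a temperature to leave-one-out ridge scores. Our weight $p/n$ comes from the same optimism calculation as the classical shrinkage factors and the criterion of Akaike (1973). What is new is that a per-example loss can carry out the correction, and how many logits it must read to do so.

The second line regularizes training, for example by penalizing logit distances (Liu et al., 2022) or by adapting the focal exponent on validation data (Ghosh et al., 2022). A logarithmic penalty on the scale recalls the harmonic prior of Stein (1981). The penalty of Firth (1993) removes parameter bias, but it depends on the whole design and is not a sum over examples.

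The third line is theoretical. At the population level, the log loss is essentially the only smooth proper loss of the ground-truth probability when $K\ge3$ (Bernardo, 1979; see Dawid et al., 2012, for larger neighborhoods). This says nothing about improper losses that offset overfitting, which is how Komisarenko and Kull (2024) explain the success of focal loss. For binary models with Gaussian inputs, Bai et al. (2021) proved that logistic regression is over-confident by order $p/n$, and Clarté et al. (2023) analyzed the effect of ridge penalties. Those two analyses allow $p/n$ to stay constant. We need $p/n\to0$, but we allow several classes, non-Gaussian inputs and nonlinear networks. Up to logarithms, our range $p\ll n^{2/3}$ for the root-$n$ rate is the one that Lin et al. (2024) obtain for the jackknife.

## 3. Methodology

### 3.1 Problem Formulation

Logits lie in $\mathcal Z=\{z\in\mathbb R^K:\sum_kz_k=0\}$. Let $q(z)$ be the softmax, $H$ its entropy, and $V(z)=\operatorname{diag}(q)-qq^\top$, which is positive definite on $\mathcal Z$. The cross-entropy is $\ell(z,y)=-\log q_y(z)$.

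A network is a map $z_\theta(x)\in\mathcal Z$, indexed by a compact convex set $\Theta\subset\mathbb R^p$. It is continuously differentiable in $\theta$, with Jacobian $J_\theta(x)$. We write $P$ for the mean over a fresh example $(x,y)$ and $P_n$ for the mean over $n$ i.i.d. training examples. Put $L(\theta)=P\ell(z_\theta,y)$ and $L_n(\theta)=P_n\ell(z_\theta,y)$.

**Classification Calibration.** The calibration error is
$$\mathrm{Cal}(\theta)=\big(P\,|\Pr(y=\cdot\mid z_\theta)-q(z_\theta)|^2\big)^{1/2}.$$
It bounds the expected calibration error (ECE) and its classwise version from above.

**Temperature Scaling.** The optimal temperature $T(\theta)$ minimizes $P\ell(z_\theta/T,y)$. The derivative of the test loss in $1/T$ at $T=1$ is
$$D(\theta)=PG(z_\theta,y),\qquad G(z,y)=z\cdot(q(z)-e_y)=\ell(z,y)-H(q(z)).\tag{1}$$
Thus $D$ is the loss the network suffers minus the loss it expects (see Mattei and Loureiro, 2026). It is over-confident if $D>0$ and under-confident if $D<0$.

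**Regular Problems.** A distribution and a network form a *$B$-regular problem* if the following hold. Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

- **(R1)** $\Pr(y=\cdot\mid x)=q(z^*)$ with $z^*=z_{\theta^*}(x)$. The set $\Theta$ has diameter at most $B$ and contains the ball of radius $1/B$ about $\theta^*$. For interior $\theta$, the functions $tz_\theta$ with $t$ near 1 are realized by a continuous path of parameters through $\theta$.
- **(R2)** For unit $v$ and $\theta,\theta'\in\Theta$, we have $\|z^*\|_{\psi_2}\le B$, $\|J_\theta v\|_{\psi_2}\le B$ and $\|(J_\theta-J_{\theta'})v\|_{\psi_1}\le B|\theta-\theta'|$.
- **(R3)** $L(\theta)-L(\theta^*)\ge|\theta-\theta^*|^2/B$ on $\Theta$.
- **(R4)** For all $t>0$, the two largest entries of $z^*$ are within $t$ of each other with probability at most $Bt$.

The path in (R1) exists whenever the last layer is linear. The *linear network* is $z_\theta=\theta x=b+W\bar x$, with $x=(1,\bar x)\in\mathbb R^d$ and $p=(K-1)d$. On bounded parameter sets it satisfies (R2) and (R3) for any sub-Gaussian $x$ with $Pxx^\top\succeq cI$. For (R3), restrict the Hessian to the event that $|z_\theta|$ is at most a large constant.

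On bounded parameter sets, (R2) also holds for networks of fixed depth and hidden width on sub-Gaussian inputs of any dimension, if the activation and its first two derivatives are bounded. For these, (R3) holds on a small ball when the Fisher information is bounded below.

We fix $K$ and $B$ and consider arbitrary sequences of $B$-regular problems with
$$\kappa=p/n\to0,\qquad\Lambda=\log(1/\kappa).$$
All bounds are therefore uniform over the class.

**Innate Calibration.** An estimator is *consistent* if $\mathrm{Cal}(\hat\theta)\to0$ in probability. A family of losses may depend on $n$, $p$ and $K$, but not on the distribution. We call it *innately calibrated* if its empirical minimizers are consistent and satisfy $T(\hat\theta)-1=o_P(\kappa)$, for every $B$ and every sequence with $\sqrt n\ll p\ll n$. The restriction $p\gg\sqrt n$ makes overfitting larger than sampling noise.

### 3.2 Dual Log-Gap Loss for Calibration

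Let $j$ be the strongest competitor of the label, and put $g(z,y)=z_y-\max_{k\ne y}z_k=\log(q_y/q_j)$. The *dual log-gap loss* (DLL) is
$$\mathcal L_{\rm DLL}=-\log q_y+\frac\lambda2\log\Big(\delta^2+\log^2\frac{q_y}{q_j}\Big).\tag{2}$$
The default choice is $\lambda=\delta^2=p/n$, which leaves nothing to tune. On correctly classified examples, DLL reads the same two probabilities as DFL, although it uses them differently.

Since $g(tz,y)=t\,g(z,y)$ for $t>0$, every interior local minimizer of the training loss satisfies
$$P_nG(z_{\hat\theta},y)=-\lambda\,P_n\frac{g^2}{\delta^2+g^2}.\tag{3}$$
Apart from near-ties, DLL makes the network under-confident on its training set by exactly $\lambda$. This is so for every architecture and every data set.

## 4. Theoretical Evidence

We first show that $\lambda=\kappa$ is the right amount of under-confidence. We then show that a single logit cannot supply it. The proofs are in the appendix.

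### 4.1 Calibration with Dual Logits

For a function $f(z,x,y)$, write $f_\theta=f(z_\theta(x),x,y)$. The first lemma is a high-dimensional form of Akaike's optimism calculation.

**Lemma 1.** *Let $f$ have uniformly bounded gradient and Hessian in $z$, and let $\theta_0\in\Theta$ be deterministic. Let $m(x,y)\in\mathbb R^p$ be centered, with $P(v\cdot m)^4\le C$ for unit $v$. If $\hat\theta-\theta_0=-P_nm+O_P(\epsilon)$ with $\kappa\le\epsilon\le\sqrt\kappa$, then*
$$(P-P_n)f_{\hat\theta}=(P-P_n)f_{\theta_0}+\frac1nP[\nabla f_{\theta_0}\cdot m]+O_P\big(\epsilon\sqrt\kappa+\sqrt{\kappa/n}\big).\tag{4}$$

For $f=G$, the middle term turns out to be exactly $p/n$. Put $\nu=P[z^{*\top}V(z^*)z^*]$, which is bounded away from 0 and $\infty$.

**Theorem 1.** *Let $0\le\lambda\le B\kappa$ and $\sqrt\kappa\le\delta\le1$, and let $\tilde\theta$ minimize $L_n$. Let $\hat\theta$ be any local minimizer of the training DLL whose objective value is at most that of $\tilde\theta$, for example a global minimizer. Then*
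$$D(\hat\theta)=\kappa-\lambda-P_nG(z^*,y)+O_P\big(\kappa\delta+(\kappa\Lambda)^{3/2}+\sqrt{\kappa/n}\big),\tag{5}$$
*where $P_nG(z^*,y)$ has mean 0 and variance $\nu/n$. Moreover,*
$$T(\hat\theta)-1=(1+o_P(1))\frac{D(\hat\theta)}\nu,\qquad \mathrm{Cal}(\hat\theta)=O_P(\sqrt\kappa),\qquad L(\hat\theta)-L(\tilde\theta)=O_P\big((\kappa\Lambda)^{3/2}\big).$$

Taking $\lambda=0$ shows that cross-entropy has $T-1=(1+o_P(1))\kappa/\nu$ when $p\gg\sqrt n$. The default DLL has
$$T-1=O_P\big(n^{-1/2}+(\kappa\Lambda)^{3/2}\big).$$
Its test loss differs from that of cross-entropy by much less than the excess loss of either, which is of order $\kappa$.

If $p\ll n^{2/3}/\log n$, then (5) and the central limit theorem give $\sqrt{n\nu}\,(T-1)\Rightarrow N(0,1)$. This is the accuracy of a temperature fitted on a fresh validation set as large as the training set.

### 4.2 Over-confidence and Under-confidence with a Single Logit

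A *smooth single-logit family* is a sequence $\ell_n(z,y)=F_n(q_y(z))$ with two properties. Its $z$-derivatives of orders one to four are continuous and bounded uniformly in $n$, and $F_n'(1/K)\le-c<0$. Convexity is not required. Examples are cross-entropy, focal loss with any bounded sequence of exponents, and inverse focal loss with exponents in $[0,3]$.

The hard problems are simple. For a probability vector $\eta$, let $P_\eta$ be the problem with the linear network, $\bar x\sim N(0,I_{d-1})$, and $y\sim\eta$ independent of $\bar x$. Let $\eta$ range over a compact set of vectors with positive, distinct entries, and let $\Theta$ be a sufficiently large fixed ball. Then all these problems are $B$-regular for a single $B$.

**Theorem 2.** *Let $K\ge3$, $\varepsilon\in(0,1)$ and $M>0$. There is a compact set $\mathcal Q$ of probability vectors with positive, distinct entries that has the following property. Let $\sqrt n\ll p\ll n$, and let $\hat\theta$ be any local minimizer of the training loss of a smooth single-logit family. Then there are a subsequence and vectors $\eta_n\in\mathcal Q$ such that, on $P_{\eta_n}$, one of the following holds:*

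1. *$\hat\theta$ is not consistent;*
2. *$D(\hat\theta)\ge(1-\varepsilon)\kappa$ with probability tending to one;*
3. *$D(\hat\theta)\le-M\kappa$ with probability tending to one.*

So a consistent single-logit loss that removes even one percent of the over-confidence of cross-entropy on every problem must pay heavily. On some regular problem it is under-confident by as large a multiple of $\kappa$ as we please.

The reason is as follows. For a probability vector $\pi$ and a function $h$, define
$$\mathcal C_\pi(h)=\sum_kc_k(\pi)h(\pi_k),\qquad c_k(\pi)=\pi_k\big(\log\pi_k+H(\pi)\big).\tag{6}$$
We show that at the prediction $\pi$, a consistent single-logit loss lowers $D$ by about $\mathcal C_\pi(h_n)$, where $h_n(t)=-1/(tF_n'(t))$. Innate calibration would need this to be close to $\kappa$ for every $\pi$. Near the uniform vector the weights $c_k$ are small, so $h_n$ must vary sharply there. Other predictions contain the same probabilities, and the loss cannot tell them apart. The next lemma makes this precise.

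Let $\mathcal T=[\frac1{2K},\frac3{2K}]$, and let $\mathcal U$ be the set of probability vectors with distinct entries in $\mathcal T$.

**Lemma 2.** *Let $K\ge3$ and $\alpha>0$. There are a compact set $\mathcal Q_0\subset\mathcal U$ and a vector $\pi^0\in\mathcal Q_0$ such that every $t\in\mathcal T$ is the first entry of some member of $\mathcal Q_0$, and*
$$|\mathcal C_{\pi^0}(h)|\le\alpha\max_{\pi\in\mathcal Q_0}|\mathcal C_\pi(h)|\qquad\text{for all continuous }h:\mathcal T\to\mathbb R.$$

The two theorems together answer the questions of the introduction.

**Corollary 1.** *The default DLL is innately calibrated. For $K\ge3$, no smooth single-logit family is.*

For $K=2$, DLL is itself a function of $q_y$, so the condition $K\ge3$ is needed.

**Role of Smoothness.** The separation does not come from the kink of the maximum in $g$. Theorem 1 uses only that $g$ is Lipschitz, positively homogeneous, and satisfies $\Pr(|g(z^*,y)|\le t)\le Bt$. On the problems of Theorem 2 we may therefore take $g=z_y-z_{y+1}$, with indices modulo $K$, and $\lambda=\kappa$, $\delta=\kappa^{1/4}$. This loss obeys the same derivative bounds as a smooth single-logit family, yet it has $D=o_P(\kappa)$.

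**Optimality.** No consistent algorithm improves on the rate $n^{-1/2}$. Take $\eta=q(z_0)$ with distinct entries, and $\eta'=q((1+n^{-1/2})z_0)$. For any $\theta=(b,W)$, the values of $D$ on $P_\eta$ and $P_{\eta'}$ differ by $b\cdot(\eta'-\eta)$. For a consistent algorithm this equals $n^{-1/2}(z_0^\top V(z_0)z_0+o_P(1))$. The two sample laws are mutually contiguous, so $D=o_P(n^{-1/2})$ cannot hold on both.

## 5. Calibration Performance on Gaussian Classes

The condition $T=1$ is a single equation, and in general it does not force the whole reliability diagram onto the diagonal. On the standard symmetric mixture, DLL achieves this stronger property as well.

Let $y$ be uniform and let $\bar x\mid y\sim N(\mu_y,I_{d-1})$. The means form a centered regular simplex whose side length stays in a compact subset of $(0,\infty)$. Use the linear network, with $\Theta$ a sufficiently large fixed ball. This problem is regular, with $z_k^*=\mu_k\cdot\bar x$.

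**Theorem 3.** *On this problem, any global minimizer of the training DLL with $\lambda=\kappa$ and $\delta=\kappa^{1/4}$ satisfies*
$$\mathrm{Cal}(\hat\theta)=O_P\big(n^{-1/2}+\kappa^{5/4}\sqrt{\log n}\big).$$
*If $p\gg\sqrt n$, the cross-entropy minimizer has $\mathrm{Cal}(\tilde\theta)\ge c\kappa$ with probability tending to one.*

Thus for $\sqrt n\ll p\ll n/\log^2n$, the calibration error of DLL is a vanishing fraction of that of cross-entropy.

## 6. Conclusion

With three or more classes, a smooth loss needs exactly two logits to be innately calibrated on all regular problems. A logarithmic penalty on their gap, weighted by the number of parameters per example, cancels the leading over-confidence, and the ground-truth logit alone cannot.

The results concern realizable models with $p\ll n$. They do not cover interpolating networks, and they make no claim about the DFL formula itself. We report no experiments. The best rate that a loss can achieve for $p\gg n^{2/3}$ remains open.

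## Appendix A. Proof of Lemma 1

Constants $c,C$ do not depend on $n$ or $p$. We use two standard facts (Vershynin, 2018, Chapters 2 and 4):

- If $\|X\|_{\psi_1}\le a$, then $|(P_n-P)X|\le Ca(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$ (Bernstein's inequality).
- If $x\in\mathbb R^d$ is uniformly sub-Gaussian and $d\le n$, then $\|P_nxx^\top\|=O_P(1)$.

**Chaining.** Let $S\subset\mathbb R^p$ lie in a ball of radius $r$. Let $h_\theta$ be continuous in $\theta\in S$, with $\|h_\theta-h_{\theta'}\|_{\psi_1}\le a|\theta-\theta'|$. For $1\le u\le1/\kappa$, with probability at least $1-e^{-up}$,
$$\sup_{\theta,\theta'\in S}|(P_n-P)(h_\theta-h_{\theta'})|\le Car\sqrt{u\kappa}.\tag{7}$$

To see this, take $2^{-k}r$-nets of $S$ with at most $(3\cdot2^k)^p$ points for $k\ge0$, and a single point at level $-1$. Link each point at level $k$ to a nearest point at level $k-1$. By Bernstein's inequality and a union bound, all links at level $k$ deviate by at most $Ca2^{-k}r(\sqrt{(k+u)\kappa}+(k+u)\kappa)$, except with probability $2^{-k-1}e^{-up}$. Summing over $k$ gives (7).

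**Gradients.** By (R2), $\|z_\theta-z_{\theta'}\|_{\psi_2}\le B|\theta-\theta'|$. For unit $v$,
$$|v\cdot(\nabla f_\theta-\nabla f_{\theta'})|\le C|z_\theta-z_{\theta'}||J_\theta v|+C|(J_\theta-J_{\theta'})v|,$$
and the right side has $\psi_1$ norm at most $C|\theta-\theta'|$. Put $a_n=(P_n-P)\nabla f_{\theta_0}$. Its second moment gives $|a_n|=O_P(\sqrt\kappa)$.

Apply (7), with $u$ a large constant, to each $v$ in a $\frac12$-net of the unit sphere with at most $5^p$ points. Then integrate along segments. For deterministic $r$ we obtain
$$\begin{aligned}\sup_{|\theta-\theta_0|\le r}|(P_n-P)\nabla f_\theta-a_n|&=O_P(r\sqrt\kappa),\\ \sup_{|\theta-\theta_0|\le r}|(P_n-P)(f_\theta-f_{\theta_0})-a_n\cdot(\theta-\theta_0)|&=O_P(r^2\sqrt\kappa).\end{aligned}\tag{8}$$

**Bilinear terms.** Let $a,m\in\mathbb R^p$ be centered, with one-dimensional marginals bounded in $L^4$. Then
$$P_na\cdot P_nm=\tfrac1nP[a\cdot m]+O_P(\sqrt{\kappa/n}).\tag{9}$$
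Indeed, the diagonal part of the double sum has the stated mean and variance at most $Cp^2/n^3$. The off-diagonal part has mean zero and second moment at most $2n^{-2}\operatorname{tr}(Paa^\top\,Pmm^\top)\le Cp/n^2$.

Under the hypotheses of the lemma, $|\hat\theta-\theta_0|=O_P(\sqrt\kappa)$. So (8) gives
$$(P-P_n)(f_{\hat\theta}-f_{\theta_0})=a_n\cdot P_nm+O_P(\epsilon\sqrt\kappa).$$
Now apply (9) with $a=\nabla f_{\theta_0}-P\nabla f_{\theta_0}$. ∎

## Appendix B. Proof of Theorem 1

The functions $q_k\log q_k$ and $q_k\log^2q_k$ have bounded derivatives of every order in $z$. Hence $G$ has bounded gradient and Hessian, and $z^\top V(z)z=\sum_kq_k\log^2q_k-H^2$ has bounded gradient.

Put $\rho(t)=\frac12\log(\delta^2+t^2)$, $g_\theta=g(z_\theta,y)$, $\Omega(\theta)=P\rho(g_\theta)$ and $\Omega_n(\theta)=P_n\rho(g_\theta)$. The training objective is $L_n+\lambda\Omega_n$, and $|\rho'(t)|\le1/\max(\delta,|t|)$.

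**Step 1: Localization.** The increments of $\rho(g_\theta)$ have $\psi_1$ norm at most $C|\theta-\theta'|/\delta$. For each dyadic $r\in[\kappa^2,4B]$, cover $\Theta$ by at most $e^{Cp\Lambda}$ balls of radius $r$. Apply (7) to the doubled balls, with $u$ a large multiple of $\Lambda$. With probability tending to one, for all $\theta,\theta'\in\Theta$,
$$|(\Omega_n-\Omega)(\theta)-(\Omega_n-\Omega)(\theta')|\le C\delta^{-1}\sqrt{\kappa\Lambda}\,\big(|\theta-\theta'|+\kappa^2\big).\tag{10}$$
Since $\Omega$ is $C/\delta$-Lipschitz, it follows that
$$\lambda|\Omega_n(\theta)-\Omega_n(\theta')|\le C\sqrt\kappa\,(|\theta-\theta'|+\kappa^2).$$

By (8), $\sup_\Theta|\nabla L_n-\nabla L|=O_P(\sqrt\kappa)$. Together with (R3) and $L_n(\tilde\theta)\le L_n(\theta^*)$, this gives $|\tilde\theta-\theta^*|=O_P(\sqrt\kappa)$. The hypothesis on $\hat\theta$ gives
$$L_n(\hat\theta)\le L_n(\theta^*)+C\sqrt\kappa\,(|\hat\theta-\tilde\theta|+\kappa^2).$$
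Hence $|\hat\theta-\theta^*|^2\le O_P(\sqrt\kappa)(|\hat\theta-\theta^*|+\sqrt\kappa)$.

Outside an event of arbitrarily small probability, both estimators therefore lie in a ball $\mathcal B$ of radius $C_0\sqrt\kappa$ about $\theta^*$. This ball is interior to $\Theta$. Constants below may depend on $C_0$.

**Step 2: The penalty is nearly flat on $\mathcal B$.** The quantity $|g(z^*,y)|$ is at least the gap between the two largest entries of $z^*$. For $\theta\in\mathcal B$, the difference $|g_\theta-g_{\theta^*}|$ exceeds $C\sqrt{\kappa\Lambda}$ with probability at most $\kappa$. So (R4) gives
$$\Pr(|g_\theta|\le t)\le C(t+\sqrt{\kappa\Lambda}).\tag{11}$$
Consequently
$$P|\rho'(g_\theta)|\le\int_\delta^\infty\Pr(|g_\theta|\le t)\,t^{-2}\,dt\le C\Lambda.$$
Splitting according to whether $|J_\theta v|\le C\sqrt\Lambda$, we get $P[|\rho'(g_\theta)||J_\theta v|]\le C\Lambda^{3/2}$ for unit $v$. Thus $\Omega$ is $C\Lambda^{3/2}$-Lipschitz on $\mathcal B$. By (10),
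$$|\Omega_n(\theta)-\Omega_n(\theta')|\le C\Lambda^{3/2}(|\theta-\theta'|+\kappa^2)\quad\text{on }\mathcal B.\tag{12}$$

**Step 3: Linearization.** Let $s=J_{\theta^*}^\top(q(z^*)-e_y)$ be the score. It has mean zero given $x$. Its covariance is $\mathcal I=Pss^\top=P[J_{\theta^*}^\top V(z^*)J_{\theta^*}]$. By (R1) and (R2),
$$\nabla L(\theta)=P[J_\theta^\top(q(z_\theta)-q(z^*))]=\mathcal I(\theta-\theta^*)+O(|\theta-\theta^*|^2).$$
So (R3) gives $\mathcal I\succeq(2/B)I$. By (8), uniformly on $\mathcal B$,
$$\nabla L_n(\theta)=P_ns+\mathcal I(\theta-\theta^*)+O_P(\kappa).$$

Since $\nabla L_n(\tilde\theta)=0$, we have $\tilde\theta-\theta^*=-\mathcal I^{-1}P_ns+O_P(\kappa)$ and $\nabla L_n(\theta)=\mathcal I(\theta-\tilde\theta)+O_P(\kappa)$. Put $w=|\hat\theta-\tilde\theta|$. Integrating the last relation and using (12),
$$w^2/B-O_P(\kappa)w\le L_n(\hat\theta)-L_n(\tilde\theta)\le C\kappa\Lambda^{3/2}(w+\kappa^2).$$
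Hence $w=O_P(\kappa\Lambda^{3/2})$, and
$$\hat\theta-\theta^*=-\mathcal I^{-1}P_ns+O_P(\kappa\Lambda^{3/2}).\tag{13}$$

The bound on $L(\hat\theta)-L(\tilde\theta)$ follows because $|\nabla L|\le C\sqrt\kappa$ on $\mathcal B$. Jensen's inequality gives $\mathrm{Cal}(\hat\theta)^2\le P|q(z_{\hat\theta})-q(z^*)|^2=O_P(\kappa)$.

**Step 4: The train–test gap.** We have $\nabla G_{\theta^*}=s+J_{\theta^*}^\top V(z^*)z^*$. The second summand depends only on $x$, so it is uncorrelated with $s$. Therefore
$$P[\nabla G_{\theta^*}\cdot\mathcal I^{-1}s]=\operatorname{tr}(\mathcal I^{-1}\mathcal I)=p.$$
Also $G(z^*,y)$ has mean 0 and variance $\nu$. Lemma 1 and (13) give
$$(P-P_n)G_{\hat\theta}=\kappa-P_nG(z^*,y)+O_P\big((\kappa\Lambda)^{3/2}+\sqrt{\kappa/n}\big).$$

**Step 5: The training value.** Put $k_\theta=\delta^2/(\delta^2+g_\theta^2)$. By (3), $P_nG_{\hat\theta}=-\lambda+\lambda P_nk_{\hat\theta}$.

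Integrating (11) gives $Pk_\theta\le C(\delta+\sqrt{\kappa\Lambda})$ on $\mathcal B$. Applying (7) with $a=C/\delta$ gives
$$\sup_{\mathcal B}|(P_n-P)k_\theta|=O_P(n^{-1/2}+\kappa/\delta)=O_P(\sqrt\kappa).$$
So $P_nG_{\hat\theta}=-\lambda+O_P(\kappa\delta+\kappa^{3/2}\sqrt\Lambda)$. Adding Step 4 proves (5).

**Step 6: The temperature.** By (R2) and (R4), with probability at least $1/4$ we have $|z^*|\le C$ and a top gap of at least $1/(2B)$. Hence $c\le\nu\le C$.

The convex function $\varphi(\beta)=P\ell(\beta z_\theta,y)$ has $\varphi'(1)=D(\theta)$ and
$$\varphi''(\beta)=P[z_\theta^\top V(\beta z_\theta)z_\theta]=\nu+O(|\beta-1|+|\theta-\theta^*|)$$
for $\beta$ near 1. Also $D(\theta)=O(|\theta-\theta^*|)$. So whenever $|\theta-\theta^*|\to0$, the minimizer of $\varphi$ is $1-(1+o(1))D(\theta)/\nu$. Its reciprocal is $T(\theta)$. ∎

## Appendix C. Proof of Lemma 2

We first find a compact set $\mathcal Q_1\subset\mathcal U$ and a constant $C_1$ such that
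$$\operatorname{osc}(h):=\max_{\mathcal T}h-\min_{\mathcal T}h\le C_1\max_{\pi\in\mathcal Q_1}|\mathcal C_\pi(h)|\quad\text{for all continuous }h.\tag{14}$$
The argument uses the classical averaging device for functional equations (Aczél, 1966).

**Averaging.** Fix $t_0\in\mathcal T$. Consider the probability vectors with first entry $t_0$ and all other entries in the interior of $\mathcal T$. They form a nonempty relatively open set of dimension $K-2\ge1$, on which $H$ is strictly concave. This set therefore contains a vector $\pi\in\mathcal U$ with $c_1(\pi)\ne0$. Put
$$\pi(t,s)=\pi+(t-t_0)(e_1-e_2)+s\,(0,K-2,-1,\dots,-1).$$
Choose $\tau>0$ so that $\pi(t,s)\in\mathcal U$ and $c_1\ne0$ whenever $t\in\mathcal T$, $|t-t_0|\le\tau$ and $|s|\le\tau$. Solving (6) for $h(t)$ and averaging over $s$ gives
$$h(t)=\frac1{2\tau}\int_{-\tau}^\tau\frac{\mathcal C_{\pi(t,s)}(h)}{c_1}\,ds-\frac1{2\tau}\sum_{k\ge2}\int_{-\tau}^\tau\frac{c_k}{c_1}\,h(\pi_k(t,s))\,ds,\tag{15}$$
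where the weights are evaluated at $\pi(t,s)$.

For $k\ge2$, the entry $\pi_k(t,s)$ is affine with nonzero slope in $s$. Substituting $u=\pi_k(t,s)$ moves all dependence on $t$ into a smooth weight and the endpoints. So the last sum is a function of $t$ that is bounded by $C\|h\|_\infty$ and is $C\|h\|_\infty$-Lipschitz.

Cover $\mathcal T$ by finitely many such intervals. Let $\mathcal Q'\subset\mathcal U$ be the compact set of all the vectors $\pi(t,s)$ used.

**Compactness.** Let $\mathcal Q^{(m)}$ be the union of $\mathcal Q'$ and the vectors of $\mathcal U$ whose entries are at least $1/m$ apart. Suppose (14) fails for $\mathcal Q_1=\mathcal Q^{(m)}$ and $C_1=m$, for every $m$. Since $\sum_kc_k=0$, adding a constant to $h$ does not change $\mathcal C_\pi(h)$. We thus obtain functions $h_m$ with
$$h_m(1/K)=0,\qquad\operatorname{osc}(h_m)=1,\qquad\max_{\mathcal Q^{(m)}}|\mathcal C_\pi(h_m)|\le1/m.$$

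By (15), on each covering interval $h_m$ is within $C/m$ of a bounded $C$-Lipschitz function. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous $h$. It satisfies $\operatorname{osc}(h)=1$, and $\mathcal C_\pi(h)=0$ on the closure of $\mathcal U$.

For $0<|u|\le\frac1{2K}$, this closure contains the vector with $\pi_1=\frac1K+u$ and all other entries equal to $\frac1K-\frac u{K-1}$. For this vector,
$$\mathcal C_\pi(h)=\pi_1(1-\pi_1)\log(\pi_1/\pi_2)\,\big(h(\pi_1)-h(\pi_2)\big).$$
Hence $h(\frac1K+u)=h(\frac1K-\frac u{K-1})$. Since $K-1\ge2$, iteration and continuity give $h\equiv h(1/K)$. This contradiction proves (14), with $\mathcal Q_1\supset\mathcal Q'$.

Finally, $|\mathcal C_\pi(h)|\le\operatorname{osc}(h)\sum_k|c_k(\pi)|$, and each $c_k$ vanishes at the uniform vector. Choose $\pi^0\in\mathcal U$ with $\sum_k|c_k(\pi^0)|\le\alpha/C_1$, and put $\mathcal Q_0=\mathcal Q_1\cup\{\pi^0\}$. ∎

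## Appendix D. Proof of Theorem 2

Take $\mathcal Q_0$ and $\pi^0$ from Lemma 2 with $\alpha=\varepsilon/(2M+4)$. Let $\mathcal Q$ be a compact neighborhood of $\mathcal Q_0$ in the simplex, consisting of vectors with positive, distinct entries.

On $P_\eta$ we have $\mathrm{Cal}(\theta)^2=P|q(z_\theta)-\eta|^2$ and $z_\theta\sim N(b,WW^\top)$. So consistency is equivalent to $|\hat\theta-\theta^*|=o_P(1)$. We may assume this for every sequence in $\mathcal Q$, since otherwise alternative 1 holds. Then $\hat\theta$ is interior, and hence stationary, with probability tending to one.

Put $w_n(t)=-tF_n'(t)$, so that
$$\nabla\ell_n(z,y)=w_n(q_y)(q-e_y).$$
Rescale the loss so that $w_n(1/K)=1$. This preserves the uniform derivative bounds.

**Step 1: The loss approaches cross-entropy.** Along the line $z=t(e_y-\mathbf 1/K)$, the probability $q_y$ is a smooth coordinate. So $w_n$ is bounded in $C^3$ on compact subsets of $(0,1)$. Pass to a subsequence along which $w_n\to w$ locally in $C^2$.

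Fix $\eta\in\mathcal Q$. Stationarity in $b$ says that $P_n\nabla\ell_n(z_{\hat\theta},y)=0$. Replacing $z_{\hat\theta}$ by $z^*$ changes this mean by at most $C\|P_nxx^\top\|^{1/2}|\hat\theta-\theta^*|=o_P(1)$. Hence
$$\sum_y\eta_yw(\eta_y)(\eta-e_y)=0,$$
which means $w(\eta_1)=\dots=w(\eta_K)$.

Given $t\in\mathcal T$, choose $\eta\in\mathcal Q_0$ with $\eta_1=t$, and move a little mass between its first two entries. The identity $w(\eta_1)=w(\eta_3)$ shows that $w$ is constant near $t$. Thus $w=1$ on a neighborhood of $\mathcal T$.

It follows that the derivatives of $R_n=\ell_n-\ell$ of orders one to three tend to zero, uniformly over the logits of vectors in $\mathcal Q_0$.

**Step 2: Choice of the problem.** Put $h_n=1/w_n$ on $\mathcal T$. Let $\pi=\pi_n\in\mathcal Q_0$ be any sequence, with logits $z_0$. Define
$$\eta_y=\pi_yh_n(\pi_y)/Z_n,\qquad Z_n=\sum_y\pi_yh_n(\pi_y)\to1.$$
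Then $\eta-\pi\to0$, so $\eta\in\mathcal Q$ for large $n$. On $P_\eta$, with $\theta_0=(z_0,0)$,
$$P\nabla\ell_n(z_0,y)=Z_n^{-1}\sum_y\pi_y(\pi-e_y)=0,\qquad D(\theta_0)=z_0\cdot(\pi-\eta)=-\mathcal C_\pi(h_n)/Z_n.$$
We claim that
$$D(\hat\theta)=\kappa-\mathcal C_\pi(h_n)/Z_n+o_P(\kappa).\tag{16}$$

**Step 3: The train–test gap.** Put $\Delta=\hat\theta-\theta_0$, which is $o_P(1)$, and
$$A=P\nabla^2\ell_n(z_0,y)=V(z_0)+o(1).$$
The label is independent of $x$, and $Pxx^\top=I$. So the gradient of the population risk of $\ell_n$ at $\hat\theta$ is $A\Delta+O(|\Delta|^2)$.

Stationarity and (8), applied on all of $\Theta$, give $|\Delta|=O_P(\sqrt\kappa)$. A second application of (8), at this radius, gives
$$\Delta=-P_nm+O_P(\kappa),\qquad m=A^{-1}\nabla\ell_n(z_0,y)\,x^\top.$$
In particular, the intercept column of $\Delta$ is $O_P(n^{-1/2}+\kappa)=O_P(\kappa)$.

Since $P|x|^2=d$ and $\nabla G(z_0,y)=\pi-e_y+V(z_0)z_0$,
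$$P[\nabla G_{\theta_0}\cdot m]=d\,P[(\pi-e_y)\cdot A^{-1}\nabla\ell_n(z_0,y)]=d\,(K-1+o(1)).$$
Lemma 1 and $n^{-1/2}=o(\kappa)$ now give
$$(P-P_n)G_{\hat\theta}=\kappa+o_P(\kappa).\tag{17}$$

**Step 4: The training value.** Put $\Psi(z,y)=z\cdot\nabla R_n(z,y)$ and $\xi=\Delta x$. Stationarity in the direction $\hat\theta$ says that $P_nG_{\hat\theta}=-P_n\Psi(z_0+\xi,y)$.

By Step 1, the gradient and Hessian of $\Psi$ at $z_0$ are $o(1)$. Its third derivatives are bounded on $|\xi|\le1$, and $|\Psi(z,y)|\le C|z|$ everywhere. Hence
$$|\Psi(z_0+\xi,y)-\Psi(z_0,y)-\nabla\Psi(z_0,y)\cdot\xi|\le o(1)|\xi|^2+C\chi(\xi),\qquad\chi(\xi)=\frac{|\xi|^3}{1+|\xi|^2}.$$
We treat the terms in turn.

- We have $P_n|\xi|^2\le\|P_nxx^\top\||\Delta|^2=O_P(\kappa)$.
- The function $\chi$ has bounded gradient and Hessian and vanishes to first order at 0. So (8) gives $P_n\chi(\xi)=P\chi(\xi)+O_P(\kappa^{3/2})=O_P(\kappa^{3/2})$.
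- The linear term is the inner product of $\Delta$ with $P_n[\nabla\Psi(z_0,y)x^\top]$. The mean of this matrix is $o(1)$ and is supported on the intercept column. Its fluctuation is $o_P(\sqrt\kappa)$. So the linear term is $o_P(\kappa)$.
- Finally, $P_n\Psi(z_0,y)=P\Psi(z_0,y)+O_P(n^{-1/2})$, and $P\Psi(z_0,y)=-D(\theta_0)$ by Step 2.

Thus $P_nG_{\hat\theta}=D(\theta_0)+o_P(\kappa)$. With (17), this proves (16).

**Step 5: Conclusion.** Suppose that for infinitely many $n$ some $\pi_n\in\mathcal Q_0$ has $\mathcal C_{\pi_n}(h_n)\le\varepsilon\kappa/2$. Then (16) gives alternative 2. If for infinitely many $n$ some $\pi_n\in\mathcal Q_0$ has $\mathcal C_{\pi_n}(h_n)\ge(M+2)\kappa$, then (16) gives alternative 3.

Otherwise, for large $n$,
$$\varepsilon\kappa/2<\mathcal C_\pi(h_n)<(M+2)\kappa\quad\text{for all }\pi\in\mathcal Q_0.$$
Lemma 2 then gives $\mathcal C_{\pi^0}(h_n)\le\alpha(M+2)\kappa=\varepsilon\kappa/2$, a contradiction. ∎

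Corollary 1 follows from Theorem 1 for DLL. For single-logit families it follows from Theorem 2 and Step 6 of Appendix B, which converts $D$ into $T-1$ for any estimator converging to $\theta^*$.

## Appendix E. Proof of Theorem 3

The Cauchy–Schwarz inequality gives $|D(\theta)|\le(P|z_\theta|^2)^{1/2}\mathrm{Cal}(\theta)$. So the claim about cross-entropy follows from Theorem 1. We turn to DLL.

**Step 1: Reduction to affine corrections.** Given $y$, the logits $z_\theta$ are Gaussian with mean $b+W\mu_y$ and covariance $WW^\top$. These finitely many parameters are smooth in $\theta$, with bounds independent of $d$. Near $\theta^*$ the covariance is nondegenerate on $\mathcal Z$. By Bayes' rule,
$$\Pr(y=\cdot\mid z_\theta=z)=q(z+\phi_\theta(z)),$$
where $\phi_\theta:\mathcal Z\to\mathcal Z$ is affine with coefficients of size $O(|\theta-\theta^*|)$.

For an affine map $\phi(z)=Uz+u$ on $\mathcal Z$, define
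$$\mathcal M(\theta,\phi)=P[(q(z_\theta)-e_y)\cdot\phi(z_\theta)].$$
Then
$$-\mathcal M(\theta,\phi_\theta)=P\big[(q(z_\theta+\phi_\theta(z_\theta))-q(z_\theta))\cdot\phi_\theta(z_\theta)\big]\ge c\|\phi_\theta\|^2.$$
Indeed, the integrand is nonnegative. It is at least $c|\phi_\theta(z_\theta)|^2$ on $|z_\theta|\le1$, where the density of $z_\theta$ is bounded below.

Since $\mathrm{Cal}(\theta)\le C\|\phi_\theta\|$, it suffices to bound $\mathcal M(\hat\theta,\phi)$ for each $\phi$ in a fixed basis of affine maps. Fix such a $\phi$ and put $\zeta(\theta)=(Ub+u,UW)$. Then $z_{\theta+t\zeta(\theta)}=z_\theta+t\phi(z_\theta)$, and $\mathcal M(\theta,\phi)=\nabla L(\theta)\cdot\zeta(\theta)$.

**Step 2: The training value.** The function $\Omega$ integrates $\rho(g)$ against Gaussian densities, and $|\rho(g)|\le C(\Lambda+|z|)$. Differentiating the densities shows that the first two derivatives of $\Omega$ are $O(\Lambda)$ near $\theta^*$. Also $\|\nabla^2L_n\|=O_P(1)$.

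Compare the objective at $\hat\theta$ with its values at $\hat\theta\pm\kappa^2\zeta(\hat\theta)$, using (10) with $\delta=\kappa^{1/4}$. This gives
$$\nabla L_n(\hat\theta)\cdot\zeta(\hat\theta)=-\kappa\,\nabla\Omega(\theta^*)\cdot\zeta(\theta^*)+O_P(\kappa^{5/4}\sqrt\Lambda).$$

The quantity $\nabla\Omega(\theta^*)\cdot\zeta(\theta^*)$ is the derivative of $P\rho(g(z^*+t\phi(z^*),y))$ at $t=0$, and it is linear in $\phi$. Both $g$ and the law of $(z^*,y)$ are invariant under permutations of the classes. We may therefore average $\phi$ over conjugation by permutations, which turns it into $\frac{\operatorname{tr}U}{K-1}$ times the identity. For the identity, the derivative is $P[g^2/(\delta^2+g^2)]=1-O(\delta)$ by (R4). Hence
$$\nabla L_n(\hat\theta)\cdot\zeta(\hat\theta)=-\kappa\frac{\operatorname{tr}U}{K-1}+O_P(\kappa^{5/4}\sqrt\Lambda).\tag{18}$$

**Step 3: The train–test gap.** Write $\zeta(\hat\theta)=\zeta(\theta^*)+U(\hat\theta-\theta^*)$, where $U$ acts on each of the $d$ columns. By (8), (13) and (9),
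$$\begin{aligned}(\nabla L-\nabla L_n)(\hat\theta)\cdot U(\hat\theta-\theta^*)&=P_ns\cdot U\mathcal I^{-1}P_ns+O_P((\kappa\Lambda)^{3/2})\\&=\frac{d\operatorname{tr}U}n+O_P\big((\kappa\Lambda)^{3/2}+\sqrt{\kappa/n}\big).\end{aligned}$$
Since $d/n=\kappa/(K-1)$, this cancels the main term of (18).

The remaining term is $(\nabla L-\nabla L_n)(\hat\theta)\cdot\zeta(\theta^*)=(P-P_n)f_{\hat\theta}$, where
$$f(z,x,y)=(q(z)-e_y)\cdot\phi(z^*(x)).$$
Set $f$ to zero where $|\phi(z^*)|>C\sqrt{\log n}$. With probability tending to one this changes no training term, and it changes $Pf_\theta$ by $O(1/n)$.

Lemma 1 now applies to $f/\sqrt{\log n}$, with $m=\mathcal I^{-1}s$. The gradient $\nabla f_{\theta^*}$ does not involve $y$, so the middle term of (4) vanishes. Therefore
$$(P-P_n)f_{\hat\theta}=O_P(n^{-1/2})+\sqrt{\log n}\;O_P\big((\kappa\Lambda)^{3/2}+\sqrt{\kappa/n}\big).$$

If $\kappa\log n\le1$, then $\sqrt{\kappa\log n/n}\le n^{-1/2}$. Otherwise $n^{-1/2}\le\kappa^{3/4}$ for large $n$. In both cases, adding the three contributions gives
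$$\mathcal M(\hat\theta,\phi)=O_P\big(n^{-1/2}+\kappa^{5/4}\sqrt{\log n}\big).$$
By Step 1, the same bound holds for $\mathrm{Cal}(\hat\theta)$. ∎
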